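# Four-dimensional simplicial Hopfield networks with fixed gains can store random patterns without spurious memories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard Hopfield models, Hebbian learning creates stable states that were never stored. We show that connections among at most five neurons suffice to remove all of them. For $P\le N/(\ln N)^C$ we construct a network on $N$ neurons with at most $\frac13NP(\ln N)^C\le\binom N2$ weighted simplices, each of dimension at most four. Every weight is the Hebbian sum multiplied by a real gain, of either sign, which is fixed before the patterns are drawn. For $P$ independent uniform patterns, with probability tending to one, the fixed points are exactly the patterns. Asynchronous updates therefore end at a stored pattern from every initial state. The number of weights is optimal up to a power of $\ln N$ among fixed-gain Hebbian networks of any dimension. The result is asymptotic, and the absolute constant $C$ is very large.

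## 1 Introduction

A Hopfield network (Hopfield, 1982) should have its stored patterns as fixed points, and ideally no others. The first requirement is well understood. Pairwise networks meet it for on the order of $N/\ln N$ random patterns (McEliece et al., 1987), and higher-order networks for many more (Krotov & Hopfield, 2016; Demircigil et al., 2017). The second fails in all of these models. Mixtures of patterns are stable in the pairwise network (Amit et al., 1985), and Gayrard (2025) proves that they are fixed points in the classical, polynomial and exponential models alike. Known remedies include modifying the weights after storage (Hopfield et al., 1983) and using non-polynomial potentials on a continuous state space (Bachmann et al., 1987; Dembo & Zeitouni, 1987).

An experiment of Burns & Fukai (2023) suggests another route. They spread a budget of $\binom N2$ Hebbian weights over randomly chosen edges, triangles and tetrahedra, and started the network from random states. With $N=100$ and equal shares of the three kinds of simplex, they reported a final overlap of $1\pm0$ at every load tested. They asked what a more careful choice of simplices could achieve, and proposed weight modulations and anti-Hebbian interactions as extensions.

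We ask whether a low-dimensional complex, on the same budget, can lead *every* initial state to a stored pattern. The difficulty lies in the dimension. With connections of order $\log P$, a network can test whether a group of neurons agrees with one particular pattern. Five neurons, whatever their state, agree with about $P/32$ patterns.

Our contributions, all for independent uniform patterns and large $N$, are:

- *A network of bounded dimension with no spurious memories.* Dimension four and fixed signed gains suffice, up to load $N/(\ln N)^C$ and within the budget $\binom N2$. We know of no earlier binary Hebbian network of bounded order that is proved to have no spurious memories at a growing load.
- *A nearly matching limit.* A counting argument shows that no fixed-gain network, of any dimension, can save more than a power of $\ln N$ in the number of weights.
- *A contrast with random dilution.* The networks of Burns and Fukai retain spurious fixed points for $3\le P\le N/\ln^4N$.

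Several ideas behind the construction are known. Gaussian patterns give a rotationally symmetric landscape (Bovier et al., 1999), and random sums of segments approximate a ball (Figiel et al., 1977). Mixtures have been found to be unstable for vector spins (Nicoletti et al., 2025). Contracting a tensor to a matrix and taking eigenvectors is a classical way to separate its components (Leurgans et al., 1993). In continuous landscapes, it is often enough to show that unwanted critical points are saddles (Ge et al., 2015). On the cube a saddle can still contain fixed points, so we arrange for a specific neuron to be unstable at each one.

## 2 Simplicial Hopfield networks with fixed gains

### 2.1 Model

Let $\xi^1,\dots,\xi^P$ be independent and uniform in $\{\pm1\}^N$. For a vector $x$ and a set of neurons $\sigma$, write $x_\sigma=\prod_{i\in\sigma}x_i$. A *fixed-gain network* is specified by real numbers $c_\sigma$ that do not depend on the patterns. Its weights, energy and update rule are

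$$
w(\sigma)=c_\sigma\sum_{\mu=1}^P\xi^\mu_\sigma,\qquad
E(S)=-\sum_\sigma w(\sigma)S_\sigma,\qquad
S_i\leftarrow\Theta\Big(\sum_{\sigma\ni i}w(\sigma)S_{\sigma\setminus i}\Big),
$$

where $\Theta(z)=1$ for $z\ge0$ and $\Theta(z)=-1$ otherwise.

The traditional networks of Burns and Fukai have $c_\sigma\in\{0,1/N\}$. As they do, we count the simplices with $c_\sigma\ne0$ and complete the complex with faces of weight zero. We allow weighted vertices and include them in the count. A simplex $\sigma$ has dimension $|\sigma|-1$.

Put $x^\nu_i=S_i\xi^\nu_i$. In terms of the *kernel* $\kappa(x)=\sum_\sigma c_\sigma x_\sigma$,

$$H(S):=-E(S)=\sum_{\nu=1}^P\kappa(x^\nu).$$

At a fixed point, no single flip increases $H$. An *asynchronous run* updates one neuron at a time, in any order that visits each neuron infinitely often. Each flip either increases $H$, or preserves $H$ and changes $-1$ to $+1$. Every run therefore reaches a fixed point.

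### 2.2 Theoretical memory capacity

All proofs are in Appendix A.

**Theorem 2.1 (No spurious memories in dimension four).** There is an absolute constant $C$ with the following property. For all large $N$ and $1\le P\le N/(\ln N)^C$, there is a fixed-gain network, depending only on $N$ and $P$, with dimension at most four and at most $\frac13NP(\ln N)^C$ weighted simplices, such that with probability $1-o(1)$ over the patterns:

1. Its fixed points are exactly $\xi^1,\dots,\xi^P$, and these are distinct.
2. Every asynchronous run, from every initial state, ends at a stored pattern.
3. For each fixed $\delta<1/2$, every pattern is recalled from a copy whose bits are flipped independently with probability $\delta$, with probability $1-o(1)$ over the flips. Here recall consists of parallel updates of two fixed sets of neurons, one after the other, followed by any asynchronous run.

**Proposition 2.2 (Counting bound).** Suppose a fixed-gain network of any dimension, with $M$ weighted simplices, has property 1 with probability at least $1/2$. Then

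$$M\log_2(P+1)\ge P(N-\log_2P)-1.$$

In the range of Theorem 2.1, the least possible number of weights is therefore $NP$ up to powers of $\ln N$, whether or not the dimension is restricted to four.

**Proposition 2.3 (Random dilution keeps its mixtures).** Fix $L\ge1$. Suppose all non-zero gains equal $1/N$ and lie on simplices of dimension one to four. Suppose each neuron lies in between $N/L$ and $LN$ weighted simplices, and each pair of neurons in at most $\ln N$. If $3\le P\le N/\ln^4N$, then $\operatorname{sgn}(\xi^1+\xi^2+\xi^3)$ is a spurious fixed point with probability $1-o(1)$.

By Chernoff bounds, each dilution scheme tested by Burns and Fukai satisfies these degree conditions with probability $1-o(1)$.

### 2.3 Construction

**Scales.** Let $\ell$ be the least integer with $\ell\ge10\log_2N$ and $\ell+2$ prime, so $\ell=\Theta(\ln N)$. Set

$$
\gamma=\ell^{-14},\quad r=\gamma^{-10},\quad \theta=r^{-1/3},\quad \alpha_1=r^{-10},\quad
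\alpha_{j+1}=\alpha_j^{10}\ \ (j=1,2,3),\quad \varepsilon=\alpha_4^{10}.
$$

Let $n=\lceil P\varepsilon^{-4}\rceil$ and $a_0=\sqrt{2/\pi}$.

**Neurons.** Partition the neurons into:

- *hubs* $h_1,\dots,h_\ell$ and a *switch* $s$;
- registers $X_1,X_2$ of size $r$ each, with union $X$;
- populations $V,Z$ of size $n$ each;
- the remainder $B$.

Write $\bar x_1,\bar x_2,b,\bar x_B$ for the averages of $x$ over $X_1,X_2,Z,B$ respectively.

**A path controlled by the hubs.** Let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. For a diagonal matrix $D$, define

$$
T_j=e_{j-1}e_j^T+e_je_{j-1}^T+\ell^{-4}(e_{j-1}e_{j-1}^T+e_je_j^T),\qquad
Q(x)=4\,\mathrm{Id}+D+\sum_{j=1}^\ell\frac{1+x_{h_j}}2\,T_j .
$$

A hub with $x_{h_j}=-1$ cuts the path between sites $j-1$ and $j$. The cuts divide $\{0,\dots,\ell\}$ into intervals, which we call the *segments* of $x$. The block $Q_I$ of $Q(x)$ on a segment $I$ depends only on $I$. We extend its eigenvectors by zero.

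**Lemma 2.4 (An eigenvalue identifies an unstable hub).** For large $\ell$, there is a choice of $D$ such that:

1. The eigenvalues of all the $Q_I$, listed together with multiplicity, lie in $[1,7]$ and are at least $\gamma$ apart.
2. The largest, $\lambda_*$, belongs to $I=\{0,\dots,\ell\}$. Its positive unit eigenvector $p$ satisfies $p^TT_jp\ge\gamma$ for all $j$.
3. For any other eigenvalue, with interval $I$ and unit eigenvector $v$, there is a $j$ such that $-x_{h_j}\,v^TT_jv\ge\gamma$ for every $x$ having $I$ as a segment.

**Gaussian overlaps.** We use $(\ell+1)\times2$ matrices with the Frobenius inner product. For $t=1,2$, let $\zeta_t$ have $p$ in column $t$ and zero in the other column. Give each $i\in V$ an array $g_i=(g_{ijk})_{0\le j\le\ell,\,k\in X}$, and put

$$
\phi_i(x)_{jt}=\frac1{\sqrt r}\sum_{k\in X_t}g_{ijk}x_k,\qquad
m(x)=\frac1n\sum_{i\in V}x_i\,\phi_i(x),\qquad
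\phi_i^*=\langle\zeta_1,\phi_i(\mathbf 1)\rangle .
$$

Draw the $g_i$ independently from the standard Gaussian law conditioned on $\phi_i^*\ge\alpha_4$. Let $a=\mathbb E\phi_i^*$, so that $a_0\le a\le a_0+O(\alpha_4)$.

**The kernel.** Define

$$
f_+=\langle\zeta_1,m\rangle,\qquad
f_-=\tfrac14\langle\zeta_2,m\rangle+\big(2r(1-\bar x_1)-\tfrac25\big)b,
$$

$$
\bar\kappa=\tfrac12\langle m,Q(x)m\rangle+\tfrac{\alpha_1}2\,b\|m\|^2+\alpha_2(\bar x_1+\bar x_2)b^2
+\alpha_3b\Big(\tfrac{1+x_s}2f_++\tfrac{1-x_s}2f_-\Big). \tag{1}
$$

Since $m$ has degree two, $\bar\kappa$ has degree at most five. Its second term has too many monomials, so we dilute it. In the expansion

$$b\|m\|^2=n^{-3}\sum_{i,i'\in V,\ k\in Z}x_ix_{i'}x_k\langle\phi_i(x),\phi_{i'}(x)\rangle,$$

keep each triple $(i,i',k)$ independently with probability $\tau=\min(1,\varepsilon^{-30}/n)$, and divide the kept terms by $\tau$. Finally add the term $N^{-3}b\,\bar x_B$. The result is our kernel $\kappa$. The gains are its coefficients after reducing $x_i^2$ to $1$.

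## 3 Energy landscape

With ordinary overlaps, a neuron driven by three patterns takes their majority, and small changes in their strengths have no effect. This is why mixtures are stable.

In our network, pattern $\nu$ reaches neuron $i$ through the factor $\phi_i(x^\nu)$. Whatever the state of $X$, these factors are nearly Gaussian and nearly uncorrelated across patterns. The attainable overlap vectors $(m(x^\nu))_\nu$ then have a convex hull close to a ball. As a result, each fixed point gives an approximate eigenvector of $\bigoplus_\nu Q(x^\nu)$.

Such an eigenvector may still mix many patterns. By Lemma 2.4, however, those patterns share a segment, and they all push one hub to flip. The only exception is the eigenvalue $\lambda_*$, which requires a pattern to agree with every hub. At most one pattern does.

The other terms settle the remaining neurons. The $\alpha_1$ term copies the selected pattern to $Z$. The $\alpha_2$ term corrects whichever register $X_t$ has a negligible column of $m$. The switch, which decides the column in use, is stable only when both registers and the sign of $m$ are correct. The margin $\alpha_4$ then makes recall exact. We obtain two statements on a *typical event* of probability $1-o(1)$, defined in Appendix A.3.

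**Lemma 3.1 (Fixed points).** On the typical event, every fixed point is a stored pattern.

Call a state *deep* if $H\ge\frac12a_0^2(\lambda_*-\gamma/2)$.

**Lemma 3.2 (Basins).** On the typical event, every pattern is deep. An asynchronous run from a deep state that agrees with $\xi^\mu$ on the hubs ends at $\xi^\mu$.

## 4 Discussion

Spurious memories are not forced by Hebbian storage, by bounded order, or by a pairwise budget, even when all three are imposed together. Each weight in our network is a fixed multiple of an empirical moment of order at most five, and the patterns are never kept individually.

**Limitations.** The proof gives $C=10^9$. We have not optimised it, and the theorem says nothing about networks of the sizes used in simulations. The gains have both signs and depend on $P$. Synchronous updates have the same fixed points, but we do not exclude cycles. We give no bound on convergence time, and our recall guarantee covers random errors only.

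**Further analytic studies.** With edges alone the energy is even, so every local minimum has a mirror image. Dimensions two and three remain open. So does the question of whether non-negative gains suffice in some bounded dimension.

## A Appendix

Throughout, $N$ is large. Implied constants are absolute, except for dependence on $L$ in A.1 and on $\delta$ in A.6. For vectors, $O(\cdot)$ bounds the Euclidean norm.

### A.1 Proofs of Propositions 2.2 and 2.3

*Proof of Proposition 2.2.* The weight vector takes at most $(P+1)^M$ values, and it determines the set of fixed points. A given set of $P$ distinct states is the set of patterns with probability $P!\,2^{-NP}$. Hence $\frac12\le(P+1)^M(P2^{-N})^P$. ∎

*Proof of Proposition 2.3.* Let $S$ be the majority state, and let $F_i(x)=\sum_{\sigma\ni i}x_{\sigma\setminus i}$, summed over weighted simplices. Each $x^\nu$ has independent coordinates, with mean $1/2$ for $\nu\le3$ and mean $0$ otherwise. So $\mathbb EF_i(x^\nu)$ has a common value $\bar F_i\ge N/(16L)$ for $\nu\le3$, and vanishes otherwise.

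The squared bounded differences of $F_i$ sum to $O(N\ln N)$. By McDiarmid's inequality, with probability $1-o(1)$ all $F_i(x^\nu)$ are within $O(\sqrt N\ln N)$ of their means. They are also independent of the pattern bits at $i$. Hoeffding's inequality then gives, for all $i$,

$$\sum_\nu\xi_i^\nu F_i(x^\nu)=\bar F_i(\xi_i^1+\xi_i^2+\xi_i^3)+O(\sqrt{NP}\ln^{3/2}N).$$

The error is $o(N)$, so $S$ is fixed. Its overlap with every pattern is at most $1/2+o(1)$ in absolute value. ∎

### A.2 Proof of Lemma 2.4

The adjacency matrix of a path with $k\le\ell+1$ sites has eigenvalues $2\cos\frac{\pi i}{k+1}$, with unit eigenvectors $\big(\sqrt{2/(k+1)}\,\sin\frac{\pi ij}{k+1}\big)_{j=1}^k$. The eigenvalue gaps are $\Omega(\ell^{-2})$, and the endpoint entries have magnitude $\Omega(\ell^{-3/2})$. For $k=\ell+1$ all entries satisfy this bound, because $\ell+2$ is prime.

Let $D$ have entries in $[0,\ell^{-4}]$. Then $Q_I-4\,\mathrm{Id}$ differs from this adjacency matrix by $O(\ell^{-4})$ in operator norm. Its eigenvectors differ by $O(\ell^{-2})$, so the bounds and signs above persist.

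Choose the entries of $D$ independently and uniformly. Of two distinct intervals, one has an endpoint $j$ outside the other. Its eigenvalues increase with $D_{jj}$ at rate $v_j^2=\Omega(\ell^{-3})$, while those of the other interval stay fixed. A given pair is therefore within $\gamma$ with probability $O(\gamma\ell^7)$. There are $O(\ell^6)$ pairs, so some $D$ satisfies part 1.

Each $Q_I$, extended by zero, is non-negative and entrywise at most $Q(\mathbf 1)$. The Perron–Frobenius theorem and the entry bounds give part 2.

For part 3, first suppose $I$ is a proper interval, and take a hub $h_j$ at its boundary. Then $x_{h_j}=-1$ whenever $I$ is a segment, and $v^TT_jv=\Omega(\ell^{-7})$. If instead $I$ is the whole path, then all $x_{h_j}=1$. Since $v\perp p$, two adjacent entries of $v$ have opposite signs, and there $v^TT_jv\le-\Omega(\ell^{-3})$. ∎

### A.3 The typical event

Write $m_\nu=m(x^\nu)$ and $b_\nu=b(x^\nu)$, and stack these into vectors $\mathbf m$ and $\mathbf b$. With $\xi_i=(\xi_i^\nu)_\nu$ and $\psi_i=(\xi_i^\nu\phi_i(x^\nu))_\nu$,

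$$\mathbf m=\frac1n\sum_{i\in V}S_i\psi_i,\qquad \mathbf b=\frac1n\sum_{i\in Z}S_i\xi_i .$$

The vector $\psi_i$ is the image of $\xi_i\otimes g_i$ under a linear map with orthonormal rows. This map depends only on the state and pattern bits on $X$. Holding it fixed, let $\Phi(v)=\mathbb E|\langle v,\psi\rangle|$, where $\psi$ comes from a fresh pair $(\xi,g)$ distributed as $(\xi_i,g_i)$.

Let $\bar H=\sum_\nu\bar\kappa(x^\nu)$, and let $u$ and $y$ be its gradients in $\mathbf m$ and $\mathbf b$. From (1),

$$
u_\nu=(Q(x^\nu)+\alpha_1b_\nu)m_\nu+\alpha_3b_\nu\zeta^\nu,\qquad
y_\nu=\tfrac{\alpha_1}2\|m_\nu\|^2+O(\alpha_2|b_\nu|+\alpha_3\|m_\nu\|), \tag{2}
$$

where $\zeta^\nu=\zeta_1$ if $x_s^\nu=1$ and $\zeta^\nu=\zeta_2/4$ otherwise. With the hubs, switch and $X$ held fixed, the map $(m_\nu,b_\nu)\mapsto(u_\nu,y_\nu)$ vanishes at zero. It is $O(1)$-Lipschitz for $\|m_\nu\|,|b_\nu|\le2$.

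Finally, let $R=H-\bar H$ and $\omega_i=\frac n2|R(S^i)-R(S)|$, where $S^i$ is $S$ with neuron $i$ flipped.

**Lemma A.1.** With probability $1-o(1)$ over the patterns and the construction, the following hold for all states simultaneously.

**(a)** Any two patterns differ on at least two hubs. Their normalised overlap on each $X_t$ is at most $\theta$ in absolute value. At most $2n^2\varepsilon^{-30}$ triples are kept.

**(b)** All $\|g_i\|\le r$. Also, $\|\psi_i\|^2\ge P$ for all but $r$ neurons of $V$.

**(c)** For all $v$, we have $\big|\frac1n\sum_{i\in V}|\langle v,\psi_i\rangle|-\Phi(v)\big|\le\varepsilon\|v\|$.

**(d)** Any signed sum of $k$ distinct $\psi_i$ ($i\in V$), or of $k$ distinct $\xi_i$ ($i\in Z$), has norm at most $r^2(\sqrt{kP}+k)$.

**(e)** Suppose $S=\xi^\mu$ on $V\cup Z$. Then $\|m_\mu-a\bar x_1^\mu\zeta_1\|\le r^2/\sqrt n$, and $\|m_\nu\|,|b_\nu|\le r^2/\sqrt n$ for $\nu\ne\mu$.

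**(f)** At $S=\xi^\mu$, the quantities $\xi_i^\mu\langle u,\psi_i\rangle$ on $V$, $\xi_i^\mu\langle y,\xi_i\rangle$ on $Z$, and $\xi_i^\mu\langle\mathbf b,\xi_i\rangle$ on $B$ are all at least $\alpha_4/2$.

**(g)** We have $|R|\le\varepsilon^{10}$. If $S$ differs from some pattern on at most $k$ neurons of $V\cup Z$, then $\sum_{i\in J}\omega_i\le\varepsilon^{10}k$ for every $J\subseteq V\cup Z$ with $|J|\le k$.

*Proof.* (a) These are binomial tail bounds and a union bound.

(b) The first claim is a chi-squared tail bound with $2(\ell+1)r=o(r^2)$ degrees of freedom. For fixed $x$,
$$\Pr(\|\phi_i(x)\|<1)\le3\Pr(\chi^2_{2\ell+2}<1)\le N^{-4}.$$
Thus, for a given state of $X$, there are $r$ neurons with $\|\psi_i\|^2<P$ with probability at most $(nPN^{-4})^r\le N^{-2r}$. There are $4^r$ states of $X$.

(c) For independent copies $Y_i$ of a random vector $Y$, symmetrisation and contraction (Ledoux & Talagrand, 1991) give

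$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1n\sum_i|\langle v,Y_i\rangle|-\mathbb E|\langle v,Y\rangle|\Big|\le4\sqrt{\mathbb E\|Y\|^2/n}.$$

Take $Y_i=\xi_i\otimes g_i$, which covers all states of $X$ at once. The right side is $O(r\varepsilon^2)=o(\varepsilon)$. Apply Markov's inequality.

(d) A $k\times P$ matrix of independent signs has operator norm $O(\sqrt P+\sqrt k+z)$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, the pattern matrix on every set of $k$ neurons has norm $O(\sqrt P+\sqrt{k\ln N})$. Apply this to each coordinate of the $g_i$ and sum the squares. A signed sum of $k$ vectors $\xi_i\otimes g_i$ then has norm $O(r\sqrt k(\sqrt P+\sqrt{k\ln N}))$. The same bound holds for the $\xi_i$.

(e) Conditional on the $g_i$, Hoeffding's inequality in each coordinate gives $\|\frac1n\sum_{i\in V}\xi_i^\mu\xi_i^\nu g_i\|=O(r\sqrt{\ln N/n})$ for all $\nu\ne\mu$. It bounds $b_\nu$ likewise. By Chebyshev's inequality, $\frac1n\sum_i g_i$ is within $r^2/\sqrt n$ of its mean. Finally, $\mathbb E\phi_i(x)=a\bar x_1\zeta_1$.

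(f) By (2) and (e), the term $\nu=\mu$ contributes at least $a_0\alpha_4-\varepsilon$ on $V$, at least $\alpha_1/4$ on $Z$, and exactly $1$ on $B$.

For $\nu\ne\mu$, remove neuron $i$'s own contribution to $(m_\nu,b_\nu)$. This changes the quantity in question by $O(r^2P/n)$ in total. The remaining coefficients of the signs $\xi_i^\nu$ are independent of those signs and have size $O(r^3/\sqrt n)$. Hoeffding's inequality bounds their signed sum by $O(r^3\sqrt{P\ln N/n})$ for all $i$ and $\mu$. Both errors are $o(\varepsilon)$.

(g) The term $N^{-3}b\bar x_B$ contributes at most $N^{-2}$ to $|R|$ and $N^{-1}$ to each $\omega_i$, which is negligible. The rest of $R$ is the dilution error. It vanishes if $\tau=1$, so assume $\tau n=\varepsilon^{-30}$.

Hoeffding's inequality over the bits at $k\in Z$ gives

$$\Big|\sum_\nu\xi_i^\nu\xi_{i'}^\nu\xi_k^\nu\langle\phi_i(x^\nu),\phi_{i'}(x^\nu)\rangle\Big|\le r^3\sqrt P$$

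for all triples and all states of $X$. Condition on the patterns and the $g_i$.

Fix a state, a set $J$ of at most $k$ neurons, and signs. The dilution error in $\frac n2\sum_{i\in J}\pm(R(S^i)-R(S))$ is a sum over at most $3kn^2$ triples. Its terms are independent, centred and bounded by $O(r^3\varepsilon^{30})$, with total variance $O(kr^6\varepsilon^{30})$. By Bernstein's inequality, it exceeds $\varepsilon^{10}k/2$ in absolute value with probability at most $e^{-k/\varepsilon}$.

There are $e^{O(k\ln N+r)}$ relevant choices of the state on $V\cup Z\cup X$, the set and the signs. A union bound proves the second claim. The same calculation for $nR(S)$, with $k=n$, proves the first. ∎

From now on we work on this event. By (d) and (g), every state has $\|\mathbf b\|\le2r^2$ and $\sum_{i\in V\cup Z}\omega_i\le2\varepsilon^{10}n$.

### A.4 The overlaps lie in an approximate ball

Let $\Phi_0$ be defined as $\Phi$, but with an unconditioned standard Gaussian $g$. Under that law, put

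$$q=\Pr(|\phi^*|<\alpha_4)\le\alpha_4,\qquad \Phi_1(v)=\mathbb E\big[|\langle v,\psi\rangle|\,\mathbf 1\{|\phi^*|<\alpha_4\}\big].$$

Since $|\langle v,\psi\rangle|$ is even in $g$,

$$(1-q)\Phi=\Phi_0-\Phi_1,\qquad 0\le\Phi_1(v)\le\sqrt q\,\|v\|. \tag{3}$$

**Lemma A.2.** Let $v$ be a unit vector and $\mu$ any pattern index. Let $\rho$ be the norm of the part of $v$ outside block $\mu$. Then

$$a_0(1-2\theta^2\rho^2)\le\Phi_0(v)\le a_0. \tag{4}$$

*Proof.* Given the signs $\xi$, the variable $\langle v,\psi\rangle$ is a centred Gaussian with variance $1+W$, where $W=\sum_{\nu\ne\nu'}\xi^\nu\xi^{\nu'}K_{\nu\nu'}$. By (a), $|K_{\nu\nu'}|\le\theta\|v_\nu\|\|v_{\nu'}\|$. So $\mathbb EW=0$ and

$$\mathbb EW^2\le2\theta^2(1-\|v_\mu\|^4)\le4\theta^2\rho^2.$$

Now $\Phi_0(v)=a_0\mathbb E\sqrt{1+W}$. For $W\ge-1$ we have $1+\frac W2-\frac{W^2}2\le\sqrt{1+W}\le1+\frac W2$. ∎

By (c), (3) and (4), every state satisfies

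$$\langle\mathbf m,v\rangle\le\Phi(v)+\varepsilon\|v\|\ \text{ for all }v,\qquad \|\mathbf m\|\le a_0+O(\alpha_4). \tag{5}$$

### A.5 Proof of Lemma 3.1

Let $S$ be a fixed point. The function $\bar H$ is quadratic in $\mathbf m$, with Hessian at least $\frac12\mathrm{Id}$. It is quadratic in $\mathbf b$, with Hessian of norm $O(\alpha_2)$. Expanding $H(S^i)\le H(S)$ gives

$$
S_i\langle u,\psi_i\rangle\ge\frac{\|\psi_i\|^2}{2n}-\omega_i\quad(i\in V),\qquad
S_i\langle y,\xi_i\rangle\ge-\varepsilon^4-\omega_i\quad(i\in Z). \tag{6}
$$

By (b) and (g), $S_i\langle u,\psi_i\rangle>0$ for all but $r+8\varepsilon^6n$ neurons of $V$. Call the neurons where this fails *exceptional*. In particular $u\ne0$.

Put $\hat u=u/\|u\|$ and $\lambda=\|u\|/a_0=O(1)$. Using (c), and (d) on the exceptional neurons,

$$\langle\mathbf m,\hat u\rangle\ge\Phi(\hat u)-2\varepsilon. \tag{7}$$

For any index $\mu$, let $\rho$ be the norm of the part of $\hat u$ outside block $\mu$. Expand $\|\mathbf m-a_0\hat u\|^2$ and apply (3), (4), (5) and (7). This gives

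$$\mathbf m=a_0\hat u+O(\theta\rho+\alpha_4^{1/4}),\qquad u=\lambda\mathbf m+O(\theta\rho+\alpha_4^{1/4}). \tag{8}$$

**Step 1: the hubs select one pattern.** Let $\mathbf Q$ act on block $\nu$ by $Q(x^\nu)$. By (2) and (8),

$$(\mathbf Q-\lambda)\mathbf m=O(\theta\rho+\alpha_1),\qquad\|\mathbf m\|=a_0+O(\theta).$$

Recall that $\theta=o(\gamma^2)$. So $\lambda$ is within $O(\theta)$ of exactly one eigenvalue in Lemma 2.4, say with interval $I$ and eigenvector $v$. The projection $\bar{\mathbf m}$ of $\mathbf m$ onto that eigenspace of $\mathbf Q$ satisfies

$$\mathbf m-\bar{\mathbf m}=O\big((\theta\rho+\alpha_1)/\gamma\big). \tag{9}$$

The block $\bar m_\nu$ vanishes unless $I$ is a segment of $x^\nu$, and its columns are multiples of $v$.

If the eigenvalue is not $\lambda_*$, flip the hub supplied by Lemma 2.4. Hubs occur only in the first term of (1), so $H$ changes by

$$-\tfrac12\sum_\nu x^\nu_{h_j}\langle m_\nu,T_jm_\nu\rangle\ge\tfrac\gamma2\|\bar{\mathbf m}\|^2-O(\theta/\gamma)>0.$$

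This is impossible. The eigenvalue is therefore $\lambda_*$, and some pattern agrees with $S$ on every hub. By (a) it is unique, and we take $\mu$ to be its index.

Now $\bar{\mathbf m}$ lies in block $\mu$. So (8) and (9) give $\rho=O((\theta\rho+\alpha_1)/\gamma)$. It follows that $\rho$ and $\|\mathbf m-\bar{\mathbf m}\|$ are both $O(\alpha_1/\gamma)$. From here on, a neuron is *correct* if $S_i=\xi_i^\mu$.

**Step 2: almost all of $Z$ is correct.** Let $\mathbf e_\mu$ be the $\mu$th basis vector of $\mathbb R^P$. By (2) and Step 1,

$$y=\tfrac{\alpha_1}2\|m_\mu\|^2\mathbf e_\mu+O(\alpha_1^2),\qquad\|m_\mu\|^2\ge\tfrac12.$$

Sum (6) over the $k$ incorrect neurons of $Z$ and use (d):

$$\tfrac14\alpha_1k\le O(\alpha_1^2r^2)(\sqrt{kP}+k)+\varepsilon^4k+2\varepsilon^{10}n.$$

Either $k\le P$ or $k=O(\varepsilon^{10}n/\alpha_1)$. In both cases $k\le\varepsilon^4n$. By (d) and (e), $\|\mathbf b-\mathbf e_\mu\|\le\varepsilon$.

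**Step 3: the switch and registers are correct.** Regard $\zeta_1$, $\zeta_2$ and $\zeta^\mu$ as vectors supported in block $\mu$. Let $\mathbf Q'$ be $\mathbf Q$ with $\alpha_1\mathrm{Id}$ added to that block. Then

$$u=\mathbf Q'\mathbf m+\alpha_3\zeta^\mu+O(\varepsilon). \tag{10}$$

The top eigenvalue of $\mathbf Q'$ is $\lambda'=\lambda_*+\alpha_1$, with eigenspace spanned by $\zeta_1,\zeta_2$. All its other eigenvalues are at most $\lambda'-\gamma$. Since $\alpha_4^{1/4}=\alpha_3^{5/2}$, equations (8) and (10) give

$$(\lambda-\mathbf Q')\mathbf m=\alpha_3\zeta^\mu+O(\theta\rho+\alpha_3^{5/2}).$$

Project off the top eigenspace and absorb $\rho$ as in Step 1. This shows that $\rho$ and $\|\mathbf m-\bar{\mathbf m}\|$ are $O(\alpha_3^{5/2}/\gamma)$. Projecting onto the top eigenspace then gives

$$(\lambda-\lambda')\bar{\mathbf m}=\alpha_3\zeta^\mu+O(\alpha_3^{5/2}),\qquad\|\bar{\mathbf m}\|=a_0+O(\alpha_3^2).$$

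Let $t=1$ if $s$ is correct and $t=2$ otherwise. With a common choice of sign,

$$\mathbf m=\pm a_0\zeta_t+O(\alpha_3),\qquad \lambda=\lambda'\pm\alpha_3\|\zeta^\mu\|/a_0+O(\alpha_3^2). \tag{11}$$

Suppose $X_{3-t}$ has an incorrect neuron, and flip it. This alters only column $3-t$ of each $m_\nu$. The terms of (1), summed over patterns, respond as follows.

- The first two terms together form a non-negative quadratic form in each column. By (11), they decrease by at most $O(\alpha_3^2)$.
- The third term increases by at least $\alpha_2/r$.
- The fourth term changes by $O(\alpha_3)$, by (5).

Also $R$ changes by at most $2\varepsilon^{10}$. So $H$ increases, a contradiction. Hence all of $X_{3-t}$ is correct.

Now evaluate $f_\pm$ at $x^\mu$. Flipping $s$ changes $H$ by $\alpha_3\big(x_s^\mu(f_--f_+)+o(1)\big)$.

If $t=2$, then $X_1$ is correct. So $f_+=o(1)$ and $f_-\le a_0/4-2/5+o(1)<-1/10$, and the flip increases $H$. Therefore $t=1$, and $s$ and $X_2$ are correct. We now have

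$$f_+=\pm a_0+o(1),\qquad f_-=2r(1-\bar x_1^\mu)-\tfrac25+o(1).$$

Stability of $s$ requires $f_-\le f_++o(1)$. Since $a_0>2/5$, the sign in (11) is positive. A single error in $X_1$ would give $f_->3$, so $X_1$ is correct. By (11), $\lambda\ge\lambda'+\alpha_3$.

**Step 4: almost all of $V$ is correct.** The error in (11) exceeds the margin $\alpha_4$. We reduce it by using the sign of the correction $\Phi_1$ in (3). Consider two choices of a vector $d$ and a number $\eta$:

1. $d$ is the part of $\hat u$ outside block $\mu$, and $\eta=\gamma/8$.
2. $d=\hat u-\langle\hat u,\zeta_1\rangle\zeta_1$, and $\eta=\alpha_3/8$.

In each case $d$ is the projection of $\hat u$ onto a $\mathbf Q'$-invariant subspace orthogonal to $\zeta_1$. On that subspace $\mathbf Q'\le\lambda-8\eta$. Since $\lambda\le8$, solving (10) for $\mathbf m$ gives

$$\langle\mathbf m,d\rangle\ge a_0(1+\eta)\|d\|^2-O(\varepsilon). \tag{12}$$

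Under the unconditioned Gaussian law, $\langle d,\psi\rangle$ has conditional mean zero given $\phi^*$ and $\langle\hat u-d,\psi\rangle$. For blocks $\nu\ne\mu$, this follows from the independent signs $\xi^\nu$. For block $\mu$ in the second case, it holds because $X$ is correct, so that $\phi(x^\mu)=\phi(\mathbf 1)$, whose components orthogonal to $\zeta_1$ are independent of $\phi^*$.

By Jensen's inequality, the convex function $z\mapsto\Phi_1(\hat u-d+zd)$ is minimised at $z=0$. Thus $\Phi_1(\hat u+\eta d)\ge\Phi_1(\hat u)$. Apply (5) at $\hat u+\eta d$, subtract (7), and use (3) and (4):

$$
\begin{aligned}
\eta\langle\mathbf m,d\rangle
&\le\frac{\Phi_0(\hat u+\eta d)-\Phi_0(\hat u)}{1-q}+O(\varepsilon)\\
&\le\frac{a_0}{1-q}\Big(\eta+\frac{\eta^2}2\Big)\|d\|^2+O(\theta^2\rho^2+\varepsilon).
\end{aligned}
$$

Since $q=o(\eta)$, comparison with (12) gives

$$\eta^2\|d\|^2=O(\theta^2\rho^2+\varepsilon).$$

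In the first case $\|d\|=\rho$ and $\theta=o(\eta)$, so $\rho^2=O(\varepsilon/\gamma^2)$. The second case then gives $\|d\|=O(\sqrt\varepsilon/\alpha_3)$.

Keep this second $d$, and note that $\langle\hat u,\zeta_1\rangle=1-o(1)$. Every $i\in V$ has $\xi_i^\mu\langle\zeta_1,\psi_i\rangle=\phi_i^*\ge\alpha_4$. An incorrect neuron is therefore exceptional or satisfies $|\langle d,\psi_i\rangle|\ge\alpha_4/2$. By (c), the average of $|\langle d,\psi_i\rangle|$ is at most $\|d\|$. Together with Step 2, this leaves at most $\alpha_4^3n$ incorrect neurons in $V\cup Z$.

**Step 5: every neuron is correct.** Let $k$ be the number of incorrect neurons in $V\cup Z$. The hubs, switch and registers are correct, so $S$ and $\xi^\mu$ have the same vectors $\psi_i$. By (d) and the Lipschitz bound after (2), their gradients $(u,y)$ differ by $O(r^2(\sqrt{kP}+k)/n)$.

Add (6) to (f) at each incorrect neuron, sum, and apply (d) and (g):

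$$\tfrac12\alpha_4k\le O\big(r^4(\sqrt{kP}+k)^2/n\big)+(\varepsilon^4+\varepsilon^{10})k=O(r^4\alpha_4^3)\,k.$$

This forces $k=0$. Finally, the field on $i\in B$ is a positive multiple of $\langle\mathbf b,\xi_i\rangle$, and $\mathbf b$ now has its value at $\xi^\mu$. By (f), all of $B$ is correct. Hence $S=\xi^\mu$. ∎

### A.6 Proofs of Lemma 3.2 and Theorem 2.1

*Proof of Lemma 3.2.* In every state,

$$H=\tfrac12\langle\mathbf m,\mathbf Q\mathbf m\rangle+O(\alpha_1). \tag{13}$$

By (e), each pattern has $H\ge\frac12a_0^2\lambda_*-O(\alpha_1)$, so it is deep. If the hubs agree with no pattern, then $\mathbf Q\le\lambda_*-\gamma$, and by (5) the state is not deep.

Patterns differ on at least two hubs, and $H$ never decreases along a run. So a run from a deep state never flips a hub. It ends at a fixed point, which by Lemma 3.1 is the pattern that agrees with its hubs. ∎

*Proof of Theorem 2.1.* Each kept triple produces $O(r^2)$ monomials. The undiluted terms of (1) produce $O(n^2r^3)$, and the term involving $B$ produces at most $nN$. The total is at most $NP\varepsilon^{-35}$.

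With $C=10^9$ and $N$ large, $\varepsilon^{-35}\le\frac13(\ln N)^C$. The bound on $P$ also gives $n=o(N)$, so the partition of the neurons exists. By averaging in Lemma A.1, we can fix the $g_i$ and the kept triples so that the typical event has probability $1-o(1)$ over the patterns alone.

Lemma 3.1 shows that every fixed point is a pattern. By Lemma 3.2, a run started at $\xi^\mu$ ends at $\xi^\mu$, so every pattern is a fixed point. This proves parts 1 and 2.

For part 3, start from a noisy copy of $\xi^\mu$. Condition on the flips in $X$. By (e), the mean of $\mathbf m$ is $(1-2\delta)a\bar x_1^\mu\zeta_1+O(r^2\varepsilon^2)$. By (b), its total variance is at most $r^2\varepsilon^4$. With probability $1-o(1)$ we therefore have

$$\mathbf m=a'\zeta_1+O(\varepsilon),\qquad a'\ge(1-2\delta)^2/2.$$

First update all the hubs in parallel. The field on $h_j$ is a positive multiple of $\sum_\nu\xi_{h_j}^\nu\langle m_\nu,T_jm_\nu\rangle$. By part 2 of Lemma 2.4, every hub becomes correct. Consequently $u=\lambda_*a'\zeta_1+O(\alpha_1)$.

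Next update all of $V$ in parallel. Expanding a single flip as for (6), the new spins satisfy

$$S_i'\langle u,\psi_i\rangle\ge|\langle u,\psi_i\rangle|-O(r^2P/n+\omega_i).$$

Average over $i$ and use (c), (g), (3) and (4). The new overlap vector satisfies $\langle\mathbf m',\zeta_1\rangle\ge a_0-O(\theta)$. The operator $\mathbf Q$ is positive definite and $\mathbf Q\zeta_1=\lambda_*\zeta_1$. So (13) gives $H\ge\frac12a_0^2\lambda_*-O(\theta)$. The state is deep, and Lemma 3.2 applies. ∎
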